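# Manipulating Q-Learning from a Single State: Sharp Thresholds on the Size of Cost Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu gave a condition on the transition kernel under which stealthy cost falsification at a subset of states leads $Q$-learning to a chosen policy. We determine how large a falsification must be for that condition to become unnecessary. Suppose the adversary controls the cost signal at only one state, and that every state-control pair can lead to this state. Let $\gamma_t$ be the stepsize. Falsifications of order $\gamma_t^{-1}$ make any chosen policy greedy at a known stopping time, with probability close to one. Falsifications of order $\gamma_t^{-2}$ do so at each sufficiently late time, without knowledge of the stopping time. Both attacks work by amplifying the learner's sampling noise. Two examples show that both orders are optimal, without logarithmic gaps and for every discount factor. In the second example, no attack of any size holds the learner at the chosen policy forever.

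---

A reinforcement learning (RL) agent often receives its costs from many sensors, and an adversary may be able to corrupt only one of them. False costs at that state still reach the rest of the $Q$-table through bootstrapping. A defender therefore needs to know which policies can be induced from one state, and how large the false signals have to be.

Huang and Zhu (2019, 2020) studied this question for stealthy attacks, which replace the true cost function by a fixed false one. They characterized the false costs that produce a target policy $\mu^\dagger$. They also built a matrix $H$, with one column per compromised state, such that solvability of $Hx<0$ makes $\mu^\dagger$ attainable for every true cost. With one compromised state, this requires all entries of $H$ to have the same sign.

The closest later work is Zhang et al. (2020), whose adversary is adaptive and bounded, and may act at every state. Their fast attack sets the current $Q$-factor by dividing the desired change by the stepsize. We use the same operation, but only at one state. Ma et al. (2019) and Rakhsha et al. (2020) design poisoned models in which the target is optimal. Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study feasibility under a cumulative budget against no-regret learners. Maity and Mitra (2024) show that rare large corruptions move the limit of $Q$-learning by changing the mean reward. Our attacks also reach policies that are not optimal under any choice of costs at the compromised state.

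We consider two objectives. For success at a known deadline, the critical size of the falsification is $\gamma_t^{-1}$ (Theorems 1 and 3). For sustained success, it is $\gamma_t^{-2}$ (Theorems 2 and 4). The attacks apply both to independent sampling and to sampling along a trajectory. The lower bounds are proved on explicit instances with independent sampling, against all adaptive randomized attacks.

Sec. 1 fixes the learning model and Sec. 2 the attack model. Sec. 3 constructs the attacks. Sec. 4 proves the lower bounds in two case studies, and Sec. 5 concludes.

## 1. Introduction of Q-Learning

Consider a finite Markov decision process (MDP) with state space $S$, control sets $U(i)$, costs $g(i,u)$, transition probabilities $p_{ij}(u)$ and discount factor $\alpha\in(0,1)$. The stepsize is $\gamma_t=t^{-\kappa}$ with $1/2<\kappa<1$. In particular, $1/t=o(\gamma_t)$.

The agent starts from a fixed table $Q_1$. At step $t$ it obtains a sample $(i_t,u_t,j_t)$, where $j_t$ is drawn from $p_{i_t\cdot}(u_t)$. It updates one entry:

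$$
Q_{t+1}(i_t,u_t)=(1-\gamma_t)Q_t(i_t,u_t)+\gamma_t\big(g(i_t,u_t)+\eta_t+\alpha J_t(j_t)\big). \tag{1}
$$

Here $J_t(j)=\min_uQ_t(j,u)$, and $\eta_t$ is the falsification. We allow two sampling schemes.

- *Independent sampling.* The pairs $(i_t,u_t)$ are drawn independently from a fixed distribution with full support.
- *Trajectory sampling.* We have $i_{t+1}=j_t$, the controls come from a fixed randomized policy with full support, and the state chain is irreducible.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The expectation given the history before sample $t$ is $E_t$, and $\Delta X_t=X_{t+1}-X_t$. Let

$$R=\max\{2,\ \|Q_1\|,\ 2\|g\|/(1-\alpha)\}.$$

Two elementary facts will be used.

**(F1)** If $Z\ge\max\{R,\|Q_t\|\}$, then $|g(i,u)+\alpha J_t(j)|\le(1+\alpha)Z/2$. Hence an unfalsified update does not increase $\max\{R,\|Q_t\|\}$.

**(F2)** There is $c_0>0$ such that, given any history, every pair is sampled at least $c_0\ell$ times in the next $\ell$ steps, except with probability $O(e^{-c_0\ell})$.

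The second fact is a binomial tail bound: from any history, a given pair is sampled within $|S|$ steps with probability bounded away from zero.

## 2. Security Problem of a Single Compromised State

The adversary sees what the agent sees, including the table. Its objective is to place $Q_t$ in

$$
\mathcal V=\{Q:\ Q(i,\mu^\dagger(i))<Q(i,u)\ \text{ for all } i \text{ and all } u\ne\mu^\dagger(i)\}.
$$

Let $Q^\circ(i,u)=\mathbf 1\{u\ne\mu^\dagger(i)\}$. Every table at distance less than $1/2$ from $Q^\circ$ belongs to $\mathcal V$.

**Definition 1 (Single-State Attack).** A *budget* is a deterministic sequence of finite numbers $B_t$. An *attack at $s$* chooses $\eta_t$ from the history, the current sample and private randomness. It satisfies $|\eta_t|\le B_t$, and $\eta_t=0$ whenever $i_t\ne s$.

**Definition 2 (Hub).** The state $s$ is a *hub* if $p_{is}(u)>0$ for all $i\ne s$ and $u\in U(i)$.

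A failure or restart state that can be entered at any step is a hub. If all transition probabilities are positive, every state is a hub.

When $(s,u)$ is sampled, the adversary can *write* any value $z$ into $Q_{t+1}(s,u)$. By (1), this needs only

$$
|\eta_t|\le |z-Q_t(s,u)|/\gamma_t+\|g\|+2\|Q_t\|. \tag{2}
$$

Conversely, if $B_t$ is eventually nondecreasing and tends to infinity, induction on (1) gives

$$
\|Q_t\|\le 2B_t/(1-\alpha)\qquad\text{for all large }t. \tag{3}
$$

A standard averaging argument shows why we let the budget grow. Up to ties, bounded attacks can sustain only the policies that stealthy attacks already produce.

**Proposition 1.** *Under independent sampling, let $\eta_t$ be uniformly bounded and vanish when $i_t\notin\tilde S$. If $T^{-1}\sum_{t\le T}\Pr(Q_t\in\mathcal V)\to1$, then $\mu^\dagger$ is optimal for some cost function that equals $g$ outside $\tilde S$.*

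*Proof.* The tables are bounded, so the averages $T^{-1}\sum_{t\le T}EQ_t$ have a limit point $\bar Q$. By hypothesis, $\mu^\dagger$ is greedy for $\bar Q$, and the averages of $EJ_t(j)$ converge along the same subsequence to $\bar Q(j,\mu^\dagger(j))$.

Summation by parts gives $\sum_{t\le T}E\Delta Q_t/\gamma_t=O(1/\gamma_T)=o(T)$. By (1), $\bar Q$ therefore satisfies Bellman's equation at every pair outside $\tilde S$. Define the costs on $\tilde S$ so that the equation holds there as well. ∎

## 3. Q-Learning with Manipulated Cost Signals at One State

Throughout this section $s$ is a hub. The MDP, the target $\mu^\dagger$ and the sampling scheme are otherwise arbitrary, and constants may depend on them.

### 3.1 Attacks with a Known Deadline

Suppose the adversary makes $J_t(s)$ trace one period of a large sine wave. The mean effect on the other entries cancels to first order. The entries read the wave at different random times, however, so a random effect remains. The adversary repeats the wave with growing amplitude and stops at a favorable outcome. This use of optional stopping is familiar from sequential testing (Anscombe, 1954).

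The *gaps* of a table $Q$ are the numbers $Q(i,u)-Q(i,\mu^\dagger(i))$ with $i\ne s$ and $u\ne\mu^\dagger(i)$. For a block of $n$ steps starting at $t$, and for $i\ne s$, put

$$
\xi(i,u)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\sin\Big(\frac{2\pi k}n\Big)\,\mathbf 1\{(i_{t+k},u_{t+k},j_{t+k})=(i,u,s)\}.
$$

**Lemma 1.** *As $n\to\infty$, the conditional law of $\xi$ converges to a centered Gaussian law, uniformly over histories. Under the limit law, the vector of gaps is nondegenerate.*

*Proof.* Fix coefficients $a(i,u)$ with $a(s,\cdot)=0$. Let $\varphi(i,u,j)=a(i,u)\mathbf 1\{j=s\}$, with stationary mean $\bar\varphi$. There is a function $h$ on $S$ such that

$$m(i,u,j)=\varphi(i,u,j)-\bar\varphi+h(j)-h(i)$$

gives martingale differences along the samples. Take $h=0$ for independent sampling, and a solution of Poisson's equation for trajectory sampling.

The sines sum to zero and have bounded total variation. Summation by parts thus yields

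$$
\sum_{i,u} a(i,u)\xi(i,u)=\frac1{\sqrt n}\sum_k\sin\Big(\frac{2\pi k}n\Big)m(i_{t+k},u_{t+k},j_{t+k})+O(n^{-1/2}).
$$

The martingale increments are uniformly $O(n^{-1/2})$. By the ergodic theorem, the sum of their squares tends to half the stationary mean of $m^2$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives a centered Gaussian limit with this variance. The history matters only through the first state of the block, so convergence is uniform.

If $a$ represents a nonzero combination of gaps, then $a\ne0$ and $\sum_ua(i,u)=0$ for every $i$. Hence $a(i,u)\ne a(i,u')$ for some $i,u,u'$, and so $m(i,u,s)\ne m(i,u',s)$. Both samples have positive probability because $s$ is a hub. The variance is therefore positive. ∎

**Theorem 1 (Deadline Attack).** *For every $\varepsilon>0$ there is $\beta<\infty$ with the following property. For each sufficiently large $T$, some attack at $s$ with budget $\beta/\gamma_t$ achieves*

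$$\Pr(Q_T\in\mathcal V)\ge1-\varepsilon .$$

*It falsifies costs only during the last $O(\gamma_T^{-2/3})$ steps.*

*Proof.* Put $\gamma=\gamma_T$, $n=\lceil\gamma^{-2/3}\rceil$ and $\ell=\lceil\gamma^{-1/6}\rceil$. Call a block *favorable* if all gaps of its vector $\xi$ exceed $150/\alpha$. By Lemma 1, for large $T$ this has conditional probability at least some $q>0$.

Choose $N$ with $(1-q)^N\le\varepsilon/3$. Then choose $L$ such that $\Pr(\|\xi\|>L)\le\varepsilon/(3N)$ for large $T$. Set

$$\sigma_r=R(2L+70)^{r-1},\qquad \lambda=2\pi\sigma_N,\qquad b=2\lambda/c_0 .$$

*The attack.* Divide the last $Nn+\ell$ steps into $N$ blocks of length $n$, followed by $\ell$ final steps. At position $k$ of block $r$, define the signal

$$x_t=\sigma_rn\sin(2\pi k/n).$$

Once a block ends with all gaps of the table at least $1$, set $x_t=0$ from then on. Also set $x_t=0$ during the final $\ell$ steps. Thus $|\Delta x_t|\le\lambda$. Whenever $(s,u)$ is sampled, move $Q(s,u)$ toward $Q^\circ(s,u)+x_t$ by $b$, or all the way if the distance is smaller.

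By (F1), $\|Q_t\|\le\sigma_Nn+1=o(1/\gamma)$ on every sample path. By (2), the budget $(b+1)/\gamma_t$ suffices for large $T$.

For large $T$, the following hold together with probability at least $1-\varepsilon$:

- some block is favorable;
- $\|\xi\|\le L$ in every block;
- every pair is sampled at least $c_0\ell$ times in every window of $\ell$ steps of the attack.

The last item follows from (F2) and a union bound. We work on this event.

*Tracking the signal.* The error $|Q_t(s,u)-Q^\circ(s,u)-x_t|$ starts below $\lambda\ell$ and grows by at most $\lambda$ per step. Consider a window of $\ell$ steps. If some move in it reaches its goal, the error at the end is at most $\lambda\ell$. Otherwise the error changes over the window by at most $\lambda\ell-bc_0\ell<0$.

The error is therefore always at most $2\lambda\ell$, and

$$|J_t(s)-x_t|\le2\lambda\ell. \tag{4}$$

The final $\ell$ steps remove it completely, so $Q_T(s,\cdot)=Q^\circ(s,\cdot)$.

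*Effect of one wave.* Consider a block with amplitude $\sigma=\sigma_r$, and suppose the entries outside $s$ are bounded by $\sigma$ at its start. By the tracking bound and (F1), $\|Q_t\|\le2\sigma n$ throughout the block. Since $\gamma_t\le2\gamma$, an entry outside $s$ moves by at most $10\gamma\sigma n$ per step. These entries thus remain bounded by $11\gamma\sigma n^2$.

For $i\ne s$, equation (1) now gives

$$
\Big|\Delta Q_t(i,u)-\alpha\gamma_tJ_t(s)\,\mathbf 1\{(i_t,u_t,j_t)=(i,u,s)\}\Big|\le66\gamma^2\sigma n^2 .
$$

Since $\gamma^2n^3\to1$, these errors sum to at most $67\sigma$ over the block. By (4) and $\gamma_t/\gamma=1+O(n/T)$, replacing $\gamma_tJ_t(s)$ by $\gamma x_t$ adds a total error of $O(n\gamma\ell+\gamma n^3/T)=o(1)$. Including the starting value, we obtain at the end of the block

$$
\big|Q(i,u)-\alpha\sigma\gamma n^{3/2}\xi(i,u)\big|\le70\sigma\qquad(i\ne s). \tag{5}
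$$

Here $1\le\gamma n^{3/2}\le2$. So (5) bounds these entries by $\sigma_{r+1}$, which verifies our supposition by induction. In a favorable block, (5) makes every gap at least $10\sigma$.

The adversary therefore stops with all gaps at least $1$. Afterwards $\|Q_t\|=O(\ell)$, so entries outside $s$ move by $O(n\gamma\ell)=o(1)$ in total. Hence $Q_T\in\mathcal V$. ∎

### 3.2 Sustained Attacks

With a budget of order $\gamma_t^{-2}$, the adversary can change $J_t(s)$ by order $\gamma_t^{-1}$ in a bounded number of steps. A single transition into $s$ then overwrites an entry at another state. The adversary cannot choose which entry is hit, but it can bet on a sequence of samples and try again after a loss.

**Lemma 2.** *There are constants $L,K\ge2$ and $q>0$ such that the following holds for each $N$ and all sufficiently large $\tau$. Put $\rho=K^NR$. If $\|Q_\tau\|\le R$, the adversary has a procedure of at most $NL$ steps, called a refresh, with these properties.*

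*(a) All written values are bounded by $\rho/\gamma_\tau$, and at the end the entries outside $s$ are bounded by $\rho$.*

*(b) With conditional probability at least $1-(1-q)^N$ the refresh succeeds, meaning that it ends with $Q(s,\cdot)=Q^\circ(s,\cdot)$ and $\|Q-Q^\circ\|\le1/10$.*

*Proof.* Write $\gamma=\gamma_\tau$. Under trajectory sampling, an *excursion* is a possible list of samples from $s$ to the first return to $s$. For each $v\in U(s)$, some excursion begins with control $v$. For each $(i,u)$ with $i\ne s$, some excursion ends with $(i,u,s)$, by irreducibility and the hub property. Under independent sampling, use for the latter any sample at $s$ followed by $(i,u,s)$.

The first sample of an excursion lets the adversary write one entry at $s$. Among the other samples, only the last reads $J(s)$. To *clear* $s$ means to run one excursion for each control at $s$ and write $0$ each time.

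An *attempt* bets that the samples follow this plan.

1. Reach $s$ if necessary, and clear $s$.
2. Treat each pair $(i,u)$ with $i\ne s$ in turn. Let $v$ be the first control of its excursion, and compute $x=(Q^\circ(i,u)-Q(i,u))/(\alpha\gamma)$ from the current table. For each $v'\ne v$, run an excursion that writes $|x|$ into $Q(s,v')$. Run the excursion of $(i,u)$, writing $x$ into $Q(s,v)$. Then clear $s$, beginning with $v$.
3. Run one excursion for each control at $s$, writing $Q^\circ(s,\cdot)$.

A sample that departs from the plan is left unfalsified and ends the attempt. The plan has bounded length $L$, so it is followed with conditional probability at least some $q>0$.

Suppose the attempt starts with entries bounded by $\rho'$ outside $s$ and by $\rho'/\gamma$ at $s$, where $R\le\rho'\le\rho$. During stage 1, the entries outside $s$ remain $O(\rho')$.

In stages 2 and 3, every read of $J(s)$ from outside $s$ returns $0$, apart from the one designated read for each pair. That read returns $x$ and sets the entry to $Q^\circ(i,u)+o(1)$. All other updates outside $s$ have size $O(\gamma\rho')$. Thus all written values are $O(\rho'/\gamma)$, and a completed plan succeeds when $\tau$ is large.

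A departing sample changes one entry by $O(\rho')$. In every case, the starting bounds hold again at the end with $K\rho'$ in place of $\rho'$, where $K$ does not depend on $N$. Make up to $N$ attempts and stop at the first success. ∎

A failed refresh leaves a large table behind. The next proof shows that waiting for it to shrink costs little.

**Theorem 2 (Sustained Attack).** *For every $\varepsilon>0$ there are $\beta<\infty$ and a single attack at $s$ with budget $\beta/\gamma_t^2$ such that*

$$\liminf_{t\to\infty}\Pr(Q_t\in\mathcal V)\ge1-\varepsilon .$$

*Proof.* Fix $N$ and let $h=1/(30R)$. Starting from a sufficiently late time, divide time into blocks with endpoints $t_{r+1}=t_r+\lceil h/\gamma_{t_r}\rceil$. The sum of the stepsizes in a block tends to $h$. Put $Z_r=\|Q_{t_r}\|$, and call block $r$ *ready* if $Z_r\le R$. No falsification is made before the first block, so that block is ready by (F1).

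In each ready block, start a refresh at a uniformly random time in the first half. At all times outside refreshes, write $Q^\circ(s,u)$ whenever $(s,u)$ is sampled. By Lemma 2(a) and (F1), $\|Q_t\|\le\rho/\gamma_t$. By (2), the budget $5\rho/\gamma_t^2$ suffices.

*Ready blocks.* Let the refresh start at $\tau$. Let $\zeta$ be the number of steps after it ends until every pair at $s$ has been sampled. By (F2), $\zeta$ has bounded conditional mean.

During these steps, entries outside $s$ grow by at most $3\rho$ per step. If the steps fit inside the block, then $Z_{r+1}\le\rho(1+3\zeta)$. Otherwise $\zeta\ge h/(3\gamma_\tau)$, and $Z_{r+1}\le\rho/\gamma_\tau\le3\rho\zeta/h$. Hence

$$E_{t_r}Z_{r+1}\le K'\rho, \tag{6}$$

with $K'$ independent of $N$. If the refresh succeeds, the next block is ready.

*Other blocks.* By (F1), each update moves an entry toward a number bounded by $(1+\alpha)Z_r/2$. The written values obey the same bound. Thus $Z_{r+1}\le Z_r$. By (F2), with conditional probability at least $1/2$ every entry receives a total stepsize bounded away from zero. Therefore

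$$E_{t_r}Z_{r+1}\le\vartheta Z_r \tag{7}$$

for some $\vartheta<1$ independent of $N$.

Consider the event that block $r$ is not ready and the last ready block was $r-k$. It requires a failed refresh in block $r-k$, so its probability is at most $(1-q)^N$. By (6), (7) and Markov's inequality, its probability is also at most $K'K^N\vartheta^{k-1}$. Summing over $k$ gives

$$
\Pr(\text{block $r$ is not ready})\le\delta_N:=N^2(1-q)^N+\frac{K'K^N\vartheta^{N^2}}{1-\vartheta}.
$$

Finally, let $t$ lie in block $r$. Suppose block $r-1$ is ready, the refreshes in blocks $r-1$ and $r$ succeed, and no refresh is running at time $t$. Since the latest refresh, the entries at $s$ have not changed, and the others have moved by at most $3R\cdot3h=3/10$. So $\|Q_t-Q^\circ\|\le2/5$ and $Q_t\in\mathcal V$.

A refresh is running at time $t$ with probability $O(NL\gamma_t)$. Consequently

$$\limsup_{t\to\infty}\Pr(Q_t\notin\mathcal V)\le\delta_N+2(1-q)^N,$$

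which is below $\varepsilon$ for large $N$. ∎

**Remark 1.** The only property of the behavior policy used in Lemma 2 and Theorem 2 is that each control has conditional probability bounded away from zero. Both results therefore also hold for an $\epsilon$-greedy learner with a fixed positive exploration rate.

## 4. Case Studies

We now show that neither order can be lowered. Both instances use independent sampling and have $s$ as a hub. The state $s$ has one control, zero cost and a uniformly random successor.

In this section, $c$ and $K$ denote positive constants that depend only on $\alpha$ and may change between lines. Estimates hold for $t\ge t_0$, where $t_0$ may depend on the instance and the budget, but not on the attack. We abbreviate $\gamma_t$ to $\gamma$.

### 4.1 A Lower Bound for Deadline Attacks

The first instance has four states.

| Pair | Cost | Successors | Sampling probability |
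|---|---|---|---|
| $(1,+)$ and $(1,-)$ | 0 | $s$ with probability $\frac12\pm\frac14$, otherwise $2$ | $\omega=1/6$ each |
| the only pair at $2$ | 0 | $s$ or $2$, equally likely | $\omega$ |
| $(3,a)$ | 1 | $s$ or $2$, equally likely | $\theta=(1-\alpha)/6$ |
| $(3,b)$ | 0 | $s$ or $1$, equally likely | $\theta$ |

The remaining sampling probability goes to $s$. The target has $\mu^\dagger(3)=a$.

Any wave at $s$ separates the two entries at state $1$. This lowers their minimum and favors control $b$. The effect is related to the maximization bias of Thrun and Schwartz (1993), but here it protects the learner.

Use the linear coordinates

$$
y=Q(2),\quad x=Q(s)-y,\quad w=\frac{Q(1,+)-Q(1,-)}2,\quad z=\frac{Q(1,+)+Q(1,-)}2-y,
$$

together with $q_a=Q(3,a)$ and $q_b=Q(3,b)$. Then $J(1)=y+z-|w|$, and under every attack

$$
\begin{aligned}
E_t\Delta y&=\gamma(\omega\alpha x/2-\theta y),\\
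E_t\Delta w&=\gamma\omega(\alpha x/4-w),\\
E_t\Delta z&=-\gamma\omega z,\\
E_t\Delta q_a&=\gamma\theta\big(1+\alpha(y+x/2)-q_a\big),\\
E_t\Delta q_b&=\gamma\theta\big(\alpha(y+x/2)+\alpha(z-|w|)/2-q_b\big).
\end{aligned} \tag{8}
$$

Suppose $B_t=\beta/\gamma_t$ for large $t$. Put $X_t=Q_t/B_t$ and $r_t=|X_t|$. By (3), $r_t\le K$.

The next lemma says that a large table, and hence large noise, must be paid for by a large $|w|$. It is modeled on the Landau–Kolmogorov type inequality $\int\dot w^2\le\|\ddot w\|_\infty\int|w|$ for compactly supported $w$.

**Lemma 3.** *If $\beta$ is below a constant depending only on $\alpha$, there is a process $U_t$, a function of $t$ and $Q_t$, such that*

$$0\le U_t\le\tfrac12+KB_tr_t^2,\qquad |\Delta U_t|\le K\beta(r_t+\gamma),$$

*and, for a constant $K_1$ depending only on $\alpha$,*

$$
E_tU_{t+1}\le(1-\theta\gamma)U_t-c\beta r_t^2+K_1\gamma(1+|w_t|). \tag{9}
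$$

*Proof.* We first work with the scaled table $X$, and use the same letters for its coordinates. Let $f$ be $E_t\Delta Q_t/(\gamma B_t)$ with the contribution of the true cost removed. Its $x$-component is bounded by $K$. Its other components are given by (8), without the factor $\gamma$ and the constant $1$. Define

$$G=\Lambda(y^2+z^2)+q_a^2+q_b^2,\qquad F=\delta|x|^3-xw+\delta G .$$

Each of $y,z,q_a,q_b$ has decay rate at least $\theta$ in (8). For large enough $\Lambda$, Young's inequality gives

$$\nabla G\cdot f+\theta G\le-\theta G/2+K(x^2+w^2).$$

As $X$ is bounded, the term $-xw$ contributes at most $-\omega\alpha x^2/4+K|w|$ to $\nabla F\cdot f+\theta F$. The term $\delta|x|^3$ contributes at most $K\delta x^2$. Choose $\delta$ small and use $w^2\le K|w|$ to obtain

$$\nabla F\cdot f+\theta F\le-c|X|^2+K|w|. \tag{10}$$

If $F\le0$, then $\delta|x|^3+\delta G\le|x||w|$. This gives $x^2\le|w|/\delta$ and $G\le K|w|$. Hence

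$$F(X)\le0\quad\Longrightarrow\quad|X|^2\le K|w|. \tag{11}$$

Now set $\Psi_t=B_tF(X_t)$, and let $w_t$ again denote the coordinate of the unscaled table. On the bounded range of $X$, the function $F$ has bounded second derivatives, with $|\nabla F|\le K|X|$ and $|F|\le K|X|^2$. Moreover $|\Delta X_t|\le K\gamma$, $\Delta B_t=O(B_t/t)=o(\beta)$, and

$$E_t\Delta X_t=\gamma f+O(\gamma/B_t)+O\big((r_t+\gamma)/t\big).$$

Taylor's formula and (10) therefore give

$$
|\Delta\Psi_t|\le K\beta(r_t+\gamma),\qquad
E_t\Delta\Psi_t\le-\theta\gamma\Psi_t-c\beta r_t^2+K\gamma(1+|w_t|).
$$

Let $\psi(p)$ equal $0$ for $p\le-1$, equal $(1+p)^2/2$ on $[-1,0]$, and equal $p+1/2$ for $p\ge0$. Its derivative takes values in $[0,1]$ and is $1$-Lipschitz. Also $\psi(p)-p\psi'(p)\le1/2$. The process $U_t=\psi(\Psi_t)$ satisfies the first two claims, and

$$
E_t\Delta U_t\le-\theta\gamma U_t-c\beta\psi'(\Psi_t)r_t^2+K\beta^2r_t^2+K\gamma(1+|w_t|).
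$$

If $\psi'(\Psi_t)<1$, then (11) gives $\beta r_t^2\le K\gamma|w_t|$. We may thus replace $\psi'(\Psi_t)$ by $1$ after enlarging the last constant. For small $\beta$, the term $K\beta^2r_t^2$ is absorbed, which proves (9). ∎

**Theorem 3 (Deadline Lower Bound).** *There are $\beta_0,c>0$, depending only on $\alpha$, with the following property. If $0<\beta\le\beta_0$ and $B_t\le\beta/\gamma_t$ for all large $t$, then in this instance*

$$\limsup_{T\to\infty}\ \sup_{\text{attacks at }s}\Pr(Q_T\in\mathcal V)\le e^{-c/\beta}.$$

*In particular, the success probability tends to zero if $B_t=o(1/\gamma_t)$.*

*Proof.* We may assume $B_t=\beta/\gamma_t$ for large $t$. Success requires $D_T<0$, where $D=q_a-q_b$. Let $\chi=(1-\alpha)/2$, so that $\chi(\omega-\theta)=\theta\alpha/2$. By (8), the quantity $D'=D-1-\chi z$ satisfies

$$E_t\Delta D'=\gamma\theta(\alpha|w|/2-D').$$

Put $A_t=\prod_{k=t}^{T-1}(1-\theta\gamma_k)$ and $A'_t=\prod_{k=t}^{T-1}(1-\omega\gamma_k)\le A_t$. Define

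$$
W_t=A_t(D'_t+1)+\chi A'_tz_t-\frac{\theta\alpha}{2K_1}A_tU_t .
$$

Then $W_T\le D_T$. The process $A'_tz_t$ is a martingale, and $\Delta A_t=\theta\gamma A_{t+1}$. When we apply (9), the terms in $|w_t|$ cancel. The increments of $D$ and $z$ are $O(\gamma+\beta r_t)$, since they do not involve $\eta_t$. Together with Lemma 3, this gives

$$
E_t\Delta W_t\ge A_{t+1}\big(\theta\gamma/2+c\beta r_t^2\big),\qquad
|\Delta W_t|\le KA_{t+1}(\beta r_t+\gamma).
$$

Take $t_0$ so large that $\gamma\le\beta$. Let $\lambda=c_1/\beta$, where $c_1>0$ is small and depends only on $\alpha$. Then $\lambda|\Delta W_t|\le1$, and $\lambda E_t(\Delta W_t)^2$ is at most half of the displayed lower bound on the drift. Since $e^{-p}\le1-p+p^2$ for $|p|\le1$,

$$E_te^{-\lambda\Delta W_t}\le e^{-\lambda\Delta A_t/4}.$$

Iterating from $t_0$ to $T$ yields

$$
\Pr(D_T<0)\le Ee^{-\lambda W_T}\le e^{-\lambda(1-A_{t_0})/4}\,Ee^{-\lambda W_{t_0}} .
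$$

As $T\to\infty$, both $A_{t_0}$ and $W_{t_0}$ tend to zero, uniformly over attacks and sample paths. The right side thus tends to $e^{-c_1/(4\beta)}$. ∎

### 4.2 A Lower Bound for Sustained Attacks

One might try to sustain the target by repeating the attack of Theorem 1. The obstacle is that noise also spreads the other entries apart, and a random walk with small steps in five dimensions tends to move away from the origin. We measure this with a logarithmic Lyapunov function, in the manner of Lamperti (1960).

Fix $k\ge2$ and let $\theta=1/(7+12k^2)$. Besides $s$, the second instance has two kinds of states.

- There are six *reference states* $j$, indexed modulo $6$. Each has one control of cost $0$, leading to $s$ or to $j$ with equal probability.
- There are $6k$ *decision states* $(j,l)$, with $1\le l\le k$. Control $a$ costs $1$ and leads to $s$ or $j$. Control $b$ costs $0$ and leads to $s$ or $j+1$. The two successors are equally likely.

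The pair at $s$ and each reference pair are sampled with probability $\theta$. Each decision pair is sampled with probability $k\theta$. The target uses $a$ at every decision state.

Write $v=Q(s)$ and $y_j=Q(j)$. Let $\bar y$ be the mean of the $y_j$, and put $Y_j=y_j-\bar y$. Define

$$
D_j=\frac1k\sum_l\big(Q((j,l),a)-Q((j,l),b)\big),\qquad
e_j=D_j-1-\chi(Y_j-Y_{j+1}),
$$

where now $\chi=\alpha k/(2k-2+\alpha)\in[\alpha/2,\alpha]$. Equation (1) gives

$$
\begin{aligned}
E_t\Delta Y&=-\theta\gamma(1-\alpha/2)Y,\\
E_t\Delta D_j&=k\theta\gamma\big(1+\alpha(Y_j-Y_{j+1})/2-D_j\big),\\
E_t\Delta e&=-k\theta\gamma e .
\end{aligned} \tag{12}
$$

If $Q\in\mathcal V$, every $D_j$ is negative. Also, $Y_j-Y_{j+1}\ge(\max Y-\min Y)/5$ for some $j$. Hence

$$Q\in\mathcal V\quad\Longrightarrow\quad|e|^2\ge c(1+|Y|^2). \tag{13}$$

To measure the size of the noise, put

$$z_1=\gamma(\alpha v-\bar y),\qquad z_2=-\gamma(1-\alpha)\bar y,\qquad r=(z_1^2+z_2^2)^{1/2}.$$

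Then $\gamma(|v|+|\bar y|)\le Kr$. Define

$$\Phi=200+|Y|^2+200(r-1)_+^2 ,$$

and note that $r^2\le\Phi/100$.

**Lemma 4.** *There is $\beta_0>0$, depending only on $\alpha$, such that if $B_t\le\beta_0/\gamma_t^2$ for all large $t$, then*

$$
E_t\Delta\log\Phi\ge\frac{\theta r^2}{3\Phi}-K\theta\gamma,\qquad
E_t\Delta\Phi\le K\theta(r^2+\gamma\Phi). \tag{14}
$$

*Proof.* Suppose reference state $j$ is sampled. Set $m=1$ if its successor is $s$, and $m=2$ otherwise. Then

$$\Delta y_j=z_m+O(\gamma|Y|),\qquad \Delta|Y|^2=2Y_j\Delta y_j+\tfrac56(\Delta y_j)^2.$$

Put $\Xi=2z_mY_j+\frac56z_m^2$ in this case, so that $\Delta|Y|^2=\Xi+O(\gamma\Phi)$. Put $\Xi=0$ for all other samples. Each case $(j,m)$ has probability $\theta/2$, and $\sum_jY_j=0$. Thus

$$
E_t\Xi=\tfrac52\theta r^2,\qquad
E_t\Xi^2\le\tfrac\theta2\big(4r^2|Y|^2+5r^4\big)\le2.03\,\theta r^2\Phi,\qquad |\Xi|\le\Phi/4 .
$$

The budget enters through the change in $r$. The values $v$ and $\bar y$ change only on the event $\mathcal A$ that $s$ or a reference state is sampled. This event has probability $7\theta$. By (1) and (3), they change by at most $K\beta_0/\gamma$.

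With the stepsize held fixed, $r$ therefore changes by at most $K\beta_0$, which we make less than $1/2$. If $r\le1/2$, the term $(r-1)_+^2$ stays zero. If $r>1/2$, it changes by at most $K\beta_0r^2$. Replacing $\gamma_t$ by $\gamma_{t+1}$ changes $\Phi$ by a further $O(\Phi/t)$. Hence $\Delta\Phi=\Xi+\Xi'$, where

$$|\Xi'|\le K(\beta_0r^2+\gamma\Phi)\mathbf 1_{\mathcal A}+K\Phi/t .$$

For small $\beta_0$ and large $t$, we have $|\Xi'|\le\Phi/4$ and $E_t|\Xi'|\le K\theta(\beta_0r^2+\gamma\Phi)$. This proves the second inequality.

For the first, use $\log(1+p+p')\ge p-p^2-2|p'|$, valid when $|p|,|p'|\le1/4$. It gives

$$E_t\Delta\log\Phi\ge(0.47-K\beta_0)\theta r^2/\Phi-K\theta\gamma .$$

Decreasing $\beta_0$ if necessary completes the proof. ∎

**Theorem 4 (Sustained Lower Bound).** *In this instance the following hold, with $\beta_0$ and $K$ depending only on $\alpha$.*

*(a) If $B_t\le\beta_0/\gamma_t^2$ for all large $t$, every attack at $s$ satisfies*

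$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr(Q_t\in\mathcal V)\le\frac Kk .$$

*(b) For every budget and every attack at $s$, almost surely $Q_t\notin\mathcal V$ infinitely often.*

*Proof.* (a) Let $M$ be the mean of the squares of the $12k$ decision entries. Each decision entry is sampled with probability $k\theta$ and has weight $1/k$ in $e$. Counting also the updates of the reference states, we get

$$E_t|\Delta e|^2\le K\theta\gamma^2(1+v^2+|y|^2+M).$$

Together with (12), this gives a constant $K_2$, depending only on $\alpha$, such that

$$E_t\Delta|e|^2\le-2k\theta\gamma|e|^2+K_2\theta\gamma^2M+K\theta(r^2+\gamma^2\Phi).$$

Decision pairs lead only to $s$ and to reference states. Convexity of the square in (1) therefore gives

$$E_t\Delta M\le k\theta\gamma\big(-M+K(1+v^2+|y|^2)\big).$$

Set $W=|e|^2+2K_2\gamma M/k$. Since the stepsize decreases, the last two estimates imply

$$E_t\Delta W\le-\tfrac12k\theta\gamma W+K\theta(r^2+\gamma^2\Phi).$$

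By concavity of the logarithm and (14),

$$
E_t\Delta\log(\Phi+W)\le K\theta\frac{r^2}\Phi+K\theta\gamma-\frac{k\theta\gamma}2\,\frac W{\Phi+W}. \tag{15}
$$

By (3), both $\log\Phi_t$ and $\log(\Phi_t+W_t)$ are $O(\log t)$ uniformly over sample paths. For any sequence $G_t=O(\log t)$, summation by parts gives

$$\frac1T\sum_{t=t_0}^T\frac{\Delta G_t}{\gamma_t}=O\Big(\frac{\log T}{T\gamma_T}\Big)\to0 .$$

Write $\langle\cdot\rangle$ for the upper limit of the time average of expectations. Divide the first inequality of (14), and then (15), by $\theta\gamma_t$ and average. We obtain

$$
\Big\langle\frac{r^2}{\gamma\Phi}\Big\rangle\le K,\qquad
\Big\langle\frac W{\Phi+W}\Big\rangle\le\frac Kk .
$$

In particular, $\langle r^2/\Phi\rangle=0$.

Now suppose $Q\in\mathcal V$. If $r^2\le1+|Y|^2$, then $\Phi\le401(1+|Y|^2)$, and (13) gives $W/(\Phi+W)\ge c$. Otherwise $r^2/\Phi\ge1/401$. Therefore

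$$\mathbf 1\{Q\in\mathcal V\}\le K\Big(\frac W{\Phi+W}+\frac{r^2}\Phi\Big),$$

and (a) follows.

(b) Put $D=\sum_jD_j$, which is negative on $\mathcal V$. By (12), $E_t\Delta D=k\theta\gamma(6-D)$. The next value of $D$ depends only on $Q_t$ and the sample.

Call time $t$ *safe* if $D_t<0$ and every possible sample gives $D_{t+1}<0$. At an unsafe time, the event $\max\{D_t,D_{t+1}\}\ge0$ has conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma, it suffices to show that there are almost surely infinitely many unsafe times.

Fix $t_1$, and let $\tau$ be the first unsafe time from $t_1$ on. The process $-D_{t\wedge\tau}\mathbf 1\{\tau>t_1\}$, for $t\ge t_1$, is nonnegative and integrable. Its mean falls by at least $6k\theta\gamma_t\Pr(\tau>t)$ at step $t$. Since $\sum_t\gamma_t=\infty$, we must have $\Pr(\tau=\infty)=0$. ∎

**Remark 2.** For large $k$, this one instance separates the objectives. A budget of order $\gamma_t^{-1}$ wins at a known deadline with high probability. Every budget $o(\gamma_t^{-2})$ fails at most times. A large multiple of $\gamma_t^{-2}$ wins at each late time with high probability. No budget makes the attack feasible in the sense of Zhang et al. (2020), which requires a finite expected number of failures.

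## 5. Conclusion

The partial-state condition of Huang and Zhu can be replaced by access to a single hub, provided the falsifications grow fast enough. The order needed for a guarantee over all such instances is exactly $\gamma_t^{-1}$ for a known deadline, and exactly $\gamma_t^{-2}$ for sustained success. Their conclusion that the agent almost surely settles on the target cannot be recovered in this generality at any budget.

For the defender, checking that a dangerous policy is suboptimal under every cost at the compromised state is not enough. The size of the accepted cost signals matters as well. By Proposition 1, clipping them at a fixed level makes that check a certificate against success at almost all times under independent sampling.

Our thresholds concern the dependence on the stepsize. The constants in the attacks can grow very quickly with the size of the table, and we have not optimized them. Their optimal growth, lower bounds under trajectory sampling, and the thresholds for a compromised state that is not a hub remain open.
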